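# A Short Proof of the Characterizations of Largest Chain Graphs, Largest Chain Graphs with no Flags and Essential Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Markov equivalence classes of chain graphs, of chain graphs with no flags and of directed acyclic graphs all have canonical representatives. Roverato (2005) showed that the three representatives can be constructed by merging chain components, and recognized by two versions of one local rule. We give a short proof of this result. Its main step is that, whenever a chain graph has an arrow missing from an equivalent graph, some such arrow joins two components that can be merged. The arrow is found by the selection rule that Chickering (1995) used for directed acyclic graphs. Existence, construction and characterization of the representatives then follow together. In particular, Frydenberg's theorem on the join of equivalent chain graphs, on which the original proof depends, is obtained as a consequence.

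*Key words:* chain graph, covered edge, essential graph, flag, largest chain graph, Markov equivalence, meta-arrow

## 1. Introduction

A chain graph (CG) describes conditional independence relations by means of arrows and undirected edges. It can be read according to the Lauritzen–Wermuth–Frydenberg (LWF) Markov property or the Andersson–Madigan–Perlman (AMP) Markov property. The two readings agree on CGs with no flags (NF-CGs), which include the directed acyclic graphs (DAGs). Since many graphs can describe the same model, one needs a representative of each equivalence class, together with a way to construct and recognize it.

Frydenberg (1990) proved that every LWF class has a largest element, and Studený (1997) and Volf & Studený (1999) characterized these graphs. Andersson *et al.* (1997) characterized the essential graphs, which represent classes of DAGs. Studený (2004) identified the essential graph as the largest NF-CG of its class and constructed it by *legal merging* of components. Roverato (2005) unified these results. He showed that every class of NF-CGs has a largest element, and that each of the three representatives is reached by merging components for as long as a local rule permits. The merging operations were studied further by Roverato & Studený (2006) and Studený *et al.* (2009).

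The proof of Roverato (2005) has four stages. It starts from the theorem of Frydenberg (1990, Proposition 5.4) that the join of two equivalent CGs is equivalent to both. An analysis of semi-directed cycles then shows that joins create no flags. Next, a splitting construction connects any two nested equivalent graphs by mergings. Finally, the local rules are shown to be sufficient and necessary for a merging to be valid.

We keep only the sufficiency of the local rules, which is a routine verification (lemma 1). Everything else, including Frydenberg's theorem, is replaced by one lemma that compares two equivalent graphs *without assuming that they are nested* (lemma 2). Both lemmas are proved from the definitions. The only external graph-theoretic result that we use is the existence of perfect numberings of decomposable graphs, and it is needed only for DAGs.

The closest precedent for lemma 2 is Lemma 2 of Chickering (1995), which finds a covered edge among those on which two equivalent DAGs differ. We use his selection rule. The new point is that it also works for chain components, even in the presence of complexes of arbitrary length. Peña (2011) connected CGs by splits, mergings and edge additions, in the more general setting of model inclusion and by a much longer argument. Here it matters that mergings alone suffice, since this is what produces a largest graph.

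Section 2 fixes the terminology, and section 3 states the two lemmas and derives the results on joins. Largest graphs are treated in section 4 and essential graphs in section 5. The lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Graph terminology

A graph $\mathcal G=(V,E)$ has a finite vertex set $V$ and a set $E$ of ordered pairs of distinct vertices. We write $\alpha-\beta$ if $E$ contains both $(\alpha,\beta)$ and $(\beta,\alpha)$, and $\alpha\to\beta$ if it contains only the first pair. In the latter case $\alpha$ is a *parent* of $\beta$. The set of parents of vertices of $A$ is $\mathrm{pa}(A)$. The *skeleton* is obtained by ignoring directions, and the words *adjacent*, *complete*, *path* and *chordless* refer to the skeleton.

A CG is a graph without semi-directed cycles, and its *chain components* are the connected components formed by its undirected edges. Equivalently, a CG is a graph that has a *rank function*, that is, a map $g:V\to\mathbb Z$ with

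$$g(\alpha)<g(\beta)\ \text{ if }\alpha\to\beta,\qquad g(\alpha)=g(\beta)\ \text{ if }\alpha-\beta .$$

For instance, one can let $g(\alpha)$ count the vertices from which $\alpha$ can be reached along undirected edges and forward arrows. Ranks are constant on chain components, and the edge between two adjacent vertices is determined by their ranks.

A *minimal complex* is a chordless path of the form

$$\gamma\to v_1-\cdots-v_k\leftarrow\delta,\qquad k\ge1 .$$

It is an *immorality* if $k=1$. A *flag* is a chordless path $\gamma\to\alpha-\beta$.

For chain components $A$ and $B$, the *meta-arrow* $A\Rightarrow B$ is the set of arrows from $A$ to $B$. We use the term only when this set is non-empty. To *merge* a meta-arrow is to make all its arrows undirected. The local rules are as follows (Roverato, 2005, Definitions 5 and 6). The second is the legal merging rule of Studený (2004).

**Definition 1**

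*A meta-arrow $A\Rightarrow B$ of a CG is* insubstantial *if*

(a) *$\mathrm{pa}(B)\cap A$ is complete;*

(b) *$\mathrm{pa}(B)\setminus A\subseteq\mathrm{pa}(\alpha)$ for every $\alpha\in\mathrm{pa}(B)\cap A$.*

*A meta-arrow of an NF-CG is* strongly insubstantial *if it satisfies* (a) *and $\mathrm{pa}(B)\setminus A=\mathrm{pa}(A)$.*

A strongly insubstantial meta-arrow is insubstantial, by *R.1* in appendix A.

### 2.2. Markov equivalence

We call two CGs *equivalent* if they have the same skeleton and the same minimal complexes. This is the graphical criterion for LWF-Markov equivalence (Frydenberg, 1990, Theorem 5.6). In an NF-CG every minimal complex is an immorality, and for two NF-CGs the criterion also describes AMP-Markov equivalence (Andersson *et al.*, 2001, Theorem 5). These results give the theorems below their statistical meaning, but play no part in the proofs.

We write $[\![\mathcal G]\!]$ for the class of CGs equivalent to a CG $\mathcal G$. Similarly, $\langle\mathcal K\rangle$ is the class of NF-CGs equivalent to an NF-CG $\mathcal K$, and $[\mathcal D]$ is the class of DAGs equivalent to a DAG $\mathcal D$.

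Inclusions and unions of graphs with a common skeleton refer to their edge sets. Thus $\mathcal H\subseteq\mathcal G$, read as "$\mathcal G$ is *larger* than $\mathcal H$", holds exactly when every arrow of $\mathcal G$ is an arrow of $\mathcal H$. The *join* $\mathcal G\vee\mathcal H$ is the smallest CG larger than both graphs. The *essential graph* $\mathcal D^*$ is the union of the members of $[\mathcal D]$.

## 3. Disputed arrows

The first lemma says that the local rules give valid mergings.

**Lemma 1**

*Merging an insubstantial meta-arrow of a CG gives an equivalent CG. Merging a strongly insubstantial meta-arrow of an NF-CG gives an equivalent NF-CG.*

*Proof.* The verification is in appendix B.

Let $\mathcal G$ and $\mathcal H$ be equivalent CGs. An arrow $\alpha\to\beta$ of $\mathcal G$ is *disputed* by $\mathcal H$ if $\mathcal H$ has $\alpha-\beta$ or $\alpha\leftarrow\beta$. Such an arrow exists if and only if $\mathcal H\not\subseteq\mathcal G$.

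**Lemma 2**

*Let $\mathcal G$ and $\mathcal H$ be equivalent CGs with $\mathcal H\not\subseteq\mathcal G$. Then some arrow disputed by $\mathcal H$ belongs to an insubstantial meta-arrow of $\mathcal G$. If neither graph has flags, this meta-arrow can be taken to be strongly insubstantial.*

*Proof.* Take a disputed arrow whose head has the least rank in $\mathcal G$ and, subject to this, whose tail has the greatest rank. Appendix B shows that its meta-arrow has the required properties.

The necessity of the local rules now needs no separate argument.

**Corollary 1**

*Merging a meta-arrow of a CG gives an equivalent CG if and only if the meta-arrow is insubstantial. Merging a meta-arrow of an NF-CG gives an equivalent NF-CG if and only if it is strongly insubstantial.*

*Proof.* Sufficiency is lemma 1. For necessity, apply lemma 2 with $\mathcal H$ equal to the merged graph. Every disputed arrow then lies in the given meta-arrow. ∎

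**Theorem 1**

*Let $\mathcal G$ and $\mathcal H$ be equivalent CGs. There is a sequence of equivalent CGs*

$$\mathcal G=\mathcal G_0\subset\mathcal G_1\subset\cdots\subset\mathcal G_r=\mathcal G\vee\mathcal H,\qquad r\ge0,$$

*in which each step merges one insubstantial meta-arrow. If $\mathcal G$ and $\mathcal H$ have no flags, the sequence can be chosen to consist of NF-CGs, with every merged meta-arrow strongly insubstantial.*

*Proof.* As long as $\mathcal H\not\subseteq\mathcal G_i$, obtain $\mathcal G_{i+1}$ by merging the meta-arrow that lemma 2 provides for $\mathcal G_i$ and $\mathcal H$. By lemma 1 the new graph is an equivalent CG, and in the second case an NF-CG. The number of arrows decreases, so we arrive at a CG $\mathcal G_r$ larger than both $\mathcal G$ and $\mathcal H$.

Let $\mathcal L$ be any CG larger than both, and suppose that $\mathcal G_i\subseteq\mathcal L$ with $i<r$. The meta-arrow $A\Rightarrow B$ merged next contains an arrow disputed by $\mathcal H$, and this edge must be undirected in $\mathcal L$. Hence $A\cup B$ lies in one chain component of $\mathcal L$, so that $\mathcal G_{i+1}\subseteq\mathcal L$. By induction $\mathcal G_r\subseteq\mathcal L$, and therefore $\mathcal G_r=\mathcal G\vee\mathcal H$. ∎

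In particular, the join of equivalent CGs is equivalent to them (Frydenberg, 1990, Proposition 5.4), and the join of equivalent NF-CGs has no flags (Roverato, 2005, Theorem 5). The case $\mathcal G\subset\mathcal H$ gives Theorems 7 and 10 of the latter paper, while corollary 1 gives its Theorems 8 and 11.

## 4. Construction and characterization of the largest graphs

The main theorem comprises Corollary 1 and Theorems 9 and 12 of Roverato (2005), together with the correctness of his procedure. It follows directly from the two lemmas, without passing through joins.

**Theorem 2**

(i) *Every class $[\![\mathcal G]\!]$ has a largest element, which is the union of its members. This is the only member with no insubstantial meta-arrow. It is reached from any member by merging insubstantial meta-arrows, in any order, until none is left.*

(ii) *The same statements hold for every class $\langle\mathcal K\rangle$, with "strongly insubstantial" in place of "insubstantial".*

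*Proof.* The procedure in (i) terminates because the number of arrows decreases, and it stays in the class by lemma 1. It therefore ends at a member with no insubstantial meta-arrow. By lemma 2, any such member is larger than every member of the class. Hence it equals their union, and is unique. The same argument with the second halves of the lemmas proves (ii). ∎

Thus the largest CGs are exactly the CGs with no insubstantial meta-arrow, and the largest NF-CGs are exactly the NF-CGs with no strongly insubstantial meta-arrow.

For example, consider the DAG whose only arrows are $\gamma\to\alpha$, $\delta\to\alpha$ and $\alpha\to\beta$. Its only insubstantial meta-arrow is $\{\alpha\}\Rightarrow\{\beta\}$, and this is not strongly insubstantial. The DAG is therefore a largest NF-CG. Replacing $\alpha\to\beta$ by $\alpha-\beta$ gives the largest CG of its class, which has two flags.

## 5. Construction and characterization of the essential graph

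It remains to specialize theorem 2 to DAGs. The result is due to Studený (2004), and appears as Theorems 6 and 13 in Roverato (2005). We follow the usual deduction by perfect numberings, as in the latter paper. A chain component is *decomposable* if it contains no chordless cycle of length at least four.

**Theorem 3**

*For every DAG $\mathcal D$, the essential graph $\mathcal D^*$ is the largest element of $\langle\mathcal D\rangle$. A graph is an essential graph if and only if it is an NF-CG with decomposable chain components and no strongly insubstantial meta-arrow.*

*Proof.* Let $\mathcal K$ be the largest element of $\langle\mathcal D\rangle$. Then $\mathcal D^*\subseteq\mathcal K$, because $[\mathcal D]\subseteq\langle\mathcal D\rangle$. By *R.3* in appendix A the components of $\mathcal K$ are decomposable, so *R.4* gives $\mathcal K\subseteq\mathcal D^*$. This proves the first statement and, with theorem 2, the necessity of the conditions.

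Conversely, a graph satisfying the conditions is equivalent to some DAG $\mathcal D$ by *R.4*. By theorem 2 it is the largest element of $\langle\mathcal D\rangle$, which is $\mathcal D^*$. ∎

Since $\mathcal D^*$ is a CG, it is also the smallest CG larger than all members of $[\mathcal D]$. It is constructed from $\mathcal D$ by the procedure of theorem 2(ii).

## 6. Discussion

Comparing nested graphs shows only that a graph with nothing left to merge is *maximal* in its class. A separate theorem on joins is then required to show that it is *largest*, once for CGs and once more for NF-CGs. Lemma 2 compares the graph with an arbitrary member of its class, and so removes both requirements.

The lemma also explains why there are two local rules. Comparison with any equivalent CG forces conditions (a) and (b). When both graphs have no flags, it forces just one more inclusion, $\mathrm{pa}(A)\subseteq\mathrm{pa}(B)$. For two DAGs the resulting rule is $\mathrm{pa}(\beta)=\mathrm{pa}(\alpha)\cup\{\alpha\}$, and lemma 2 reduces to Chickering's lemma on covered edges.

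## Appendix

### Appendix A: Some elementary properties of chain graphs

These facts are well known; compare appendix A and the proof of Proposition 1 in Roverato (2005). The last two are used only in theorem 3.

*R.1 A CG has no flags if and only if, within each chain component, all vertices have the same parents.*

Indeed, if $\gamma\to\alpha-\beta$, the ranks show that $\gamma$ is adjacent to $\beta$ exactly when $\gamma\to\beta$.

*R.2 If two arrows on a chordless path point towards each other, some subpath is a minimal complex.*

Take a closest such pair. An arrow between them, in either direction, would give a closer pair.

*R.3 A CG equivalent to a DAG has decomposable chain components.*

Otherwise take a chordless cycle of length at least four in a component. Its vertex of greatest rank in the DAG is the centre of an immorality that the CG lacks.

*R.4 An NF-CG $\mathcal K$ with decomposable chain components is equivalent to a DAG, and is contained in the union of the DAGs equivalent to it.*

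A decomposable graph has a *perfect numbering* starting at any prescribed vertex, that is, a numbering in which the earlier neighbours of each vertex form a complete set (Tarjan & Yannakakis, 1984). Orient each component of $\mathcal K$ along such a numbering. The result is acyclic and keeps all arrows of $\mathcal K$. Two new arrows with a common head have adjacent tails, because the numbering is perfect. The same holds for an old arrow and a new one, because $\mathcal K$ has no flags. Hence no immorality is created, and the DAG is equivalent to $\mathcal K$. Starting the numbering at either end of an undirected edge gives both orientations of that edge.

### Appendix B: Proofs

*Proof of lemma 1.* Let $\mathcal G'$ result from merging the insubstantial meta-arrow $A\Rightarrow B$ of $\mathcal G$. Take a rank function of $\mathcal G$ and lower its value on $B$ to its value on $A$. By (b), all parents of $B$ outside $A$ have smaller rank than $A$. We thus obtain a rank function of $\mathcal G'$, which is therefore a CG.

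By (a) and (b), each vertex of $\mathrm{pa}(B)\cap A$ is adjacent to all other parents of $B$. So no minimal complex of $\mathcal G$ uses an arrow of $A\Rightarrow B$, and all of them survive in $\mathcal G'$. Conversely, take a minimal complex of $\mathcal G'$. Its two arrows belong to $\mathcal G$, so by *R.2* some subpath is a minimal complex of $\mathcal G$. This subpath survives in $\mathcal G'$, and hence is the whole path. The two graphs are therefore equivalent.

In the strongly insubstantial case, *R.1* shows that every vertex of $A\cup B$ has parent set $\mathrm{pa}_{\mathcal G}(A)$ in $\mathcal G'$. The other components and their parents are unchanged, so $\mathcal G'$ has no flags by *R.1*. ∎

*Proof of lemma 2.* Let $g$ and $h$ be rank functions of $\mathcal G$ and $\mathcal H$. Parents and components refer to $\mathcal G$. An arrow $u\to v$ of $\mathcal G$ is disputed exactly when $h(u)\ge h(v)$.

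Choose a disputed arrow $\alpha\to\beta$ with $g(\beta)$ minimal and, subject to this, with $g(\alpha)$ maximal. Let $A\Rightarrow B$ be its meta-arrow. Let $X$ be the set of tails of disputed arrows into $B$, and put $Y=\mathrm{pa}(B)\setminus X$. Note that $\alpha\in X$.

For $\gamma\in\mathrm{pa}(B)$ and $v\in B$, a shortest path from $\gamma$ to $v$ within $B\cup\{\gamma\}$ is chordless, and in $\mathcal G$ it has the form

$$\gamma\to v_1-\cdots-v_k=v. \tag{1}$$

It contains no minimal complex of $\mathcal G$, and hence none of $\mathcal H$. Applying *R.2* in $\mathcal H$, we obtain

$$h(\gamma)<h(v_1)\le\cdots\le h(v_k)\quad\text{whenever $\gamma\to v_1$ is undisputed.} \tag{2}$$

1. *Each vertex of $X$ is adjacent to all other parents of $B$.* Let $\gamma$ and $\delta$ be distinct non-adjacent parents of $B$, and let $\delta\to v$ be any arrow from $\delta$ into $B$. Let $v_i$ be the first vertex of the path (1) adjacent to $\delta$. Then $\gamma\to v_1-\cdots-v_i\leftarrow\delta$ is a minimal complex of $\mathcal G$, and so of $\mathcal H$. Thus (2) applies, and $h(\delta)<h(v_i)\le h(v)$. Hence $\delta\to v$ is undisputed, which proves that $\delta\notin X$.

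2. *If $\gamma\in Y$, then $\gamma\to\alpha$ in $\mathcal H$.* The two vertices are adjacent by point 1, and (2) with $v=\beta$ gives $h(\gamma)<h(\beta)\le h(\alpha)$.

3. *Each $\alpha'\in\mathrm{pa}(B)\cap A$ is adjacent to every other parent $\gamma$ of $B$.* Otherwise $\alpha',\gamma\in Y$ by point 1, so $\alpha'\to\alpha\leftarrow\gamma$ is an immorality of $\mathcal H$ by point 2. It cannot be one of $\mathcal G$, since $\alpha$ and $\alpha'$ both lie in $A$.

4. *Each $\gamma\in\mathrm{pa}(B)$ has $g(\gamma)\le g(\alpha)$.* For $\gamma\in X$ this is the maximality of $g(\alpha)$. If $\gamma\in Y$ and $g(\gamma)>g(\alpha)$, then by point 2 $\mathcal G$ has a disputed arrow $\alpha\to\gamma$. As $g(\gamma)<g(\beta)$, this contradicts the minimality of $g(\beta)$.

Point 3 gives condition (a). For (b), let $\gamma\in\mathrm{pa}(B)\setminus A$ and $\alpha'\in\mathrm{pa}(B)\cap A$. They are adjacent by point 3, and their edge is an arrow because $\gamma\notin A$. By point 4 it is $\gamma\to\alpha'$. Hence $A\Rightarrow B$ is insubstantial.

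Finally, suppose that neither graph has flags, and let $\gamma\in\mathrm{pa}(A)$. By *R.1* we have $\gamma\to\alpha$ in $\mathcal G$, and this arrow is undisputed because $g(\alpha)<g(\beta)$. If $\gamma$ and $\beta$ were not adjacent, $\mathcal H$ would contain either the flag $\gamma\to\alpha-\beta$ or the immorality $\gamma\to\alpha\leftarrow\beta$, which $\mathcal G$ lacks. So they are adjacent, and $g(\gamma)<g(\beta)$ gives $\gamma\to\beta$ in $\mathcal G$. Thus $\mathrm{pa}(A)\subseteq\mathrm{pa}(B)\setminus A$. The reverse inclusion follows from (b), so $A\Rightarrow B$ is strongly insubstantial. ∎
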